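# When Does a Baseline Shift Preserve the ROC Curve or Its Area?

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Baseline Shift Affecting Discrimination
2. Model-based ROC Curves and Bridge Distributions
3. Preliminaries
4. List of Assumptions
5. Invariance of the ROC Curve
6. Invariance of the AUC
7. Size of the Change without Invariance

## 1 Baseline Shift Affecting Discrimination

**Example 1.1.** Qiu, Zhao and Zheng transfer Neyman–Pearson (NP) classifiers between populations under the single index model

$$\mathbb P(Y=1\mid X)=\varphi(V+\Delta),\qquad V=\theta_0^TX, \tag{1.1}$$

where the baseline $\Delta$ depends on the population. Their Example S1.1 takes a logistic $\varphi$ and $V\sim N(0,2)$, and moves $\Delta$ from 0 to 1. It states that the receiver operating characteristic (ROC) curve is unchanged, because the subjects keep their order. But the shift also changes the distribution of $V$ among cases and among controls, and the two curves are in fact different (Corollary 5.1). Their consistency theory does not use the statement.

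**Example 1.2.** Let $V$ be the logarithm of a uniform variable on $(0,1)$, and let $\varphi(v)=1-(1+4e^v)^{-1/2}$. As $\Delta$ ranges over $\mathbb R$, the prevalence ranges over $(0,1)$. Yet the ROC curve is $1-(1-\alpha)^2$ at every baseline (Theorem 5.1).

We therefore ask: *for which links and index distributions does a baseline shift preserve the ROC curve, or at least the area under it (AUC)?* The distribution of $V$ is held fixed, and no smoothness or moment condition is placed on it.

1. Among all continuous increasing links, the curve is constant on an interval of baselines for exactly one family of models, up to reflection and affine changes of scale. The family has one parameter and contains Example 1.2 (Theorem 5.1).
2. Under the logistic link, no three baselines share a curve. We find all distributions for which two do (Theorem 5.2).
3. Under the logistic link, the area can nevertheless be constant. For each AUC value in $(1/2,1)$, **exactly one index distribution, up to location, has that AUC at every baseline**. It is symmetric and supported on a bounded interval (Theorem 6.1). There is an exact finite-sample counterpart (Proposition 6.3).
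4. In general, the change in the curve and in its area is bounded by the gap between the conditional and marginal log odds ratios. This holds for the usual links and is sharp for the logistic link (Theorem 7.1).

## 2 Model-based ROC Curves and Bridge Distributions

The ROC curve is invariant when the prevalence changes and the law of $X\mid Y$ stays fixed (see e.g., van Amsterdam, 2024). A baseline shift fixes the law of $X$ instead. Dependence of the AUC on prevalence is then known in particular models, such as the normal liability model (Wray et al., 2010). Tasche (2025) uses preservation of the AUC as a criterion for recalibration, and shows by example that multiplying all odds by a constant need not meet it.

The closest work on the whole curve is Sadatsafavi et al. (2022). They compare the true ROC curve with the curve implied by a risk model. Their simulations suggested that the two agree when only the logistic intercept is wrong, and they called for theory on this point. Section 5.2 determines when this agreement is exact and when it holds to first order.

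The closest analogue of Theorem 6.1 is the bridge distribution of Wang and Louis (2003), which makes the logit of the prevalence affine in $\Delta$. By (3.4) below, that is the invariance problem for the difference in mean risk between cases and controls. It is a linear convolution equation. The AUC equation is quadratic in the distribution, and we identify it with the equilibrium condition for an interaction energy. We know of no earlier characterization for the ROC curve or the AUC.

Several tools are borrowed. Gaining smoothness by integrating a functional equation is classical (Aczél, 1966). Convexity of interaction energies in the quantile function goes back to McCann (1997); see Carrillo et al. (2012) for singular kernels. Convexity of the potential is a standard way to exclude gaps in the support (see e.g., Kimura and van Meurs, 2020).

## 3 Preliminaries

Throughout, $\varphi$ is continuous and strictly increasing, and $V$ is not constant; see Section 4. Let $F$ and $Q$ be the distribution and quantile function of $V$. Write

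$$R_\Delta=\varphi(V+\Delta),\quad p_\Delta=\mathbb ER_\Delta,\quad \ell_\Delta=\operatorname{logit}p_\Delta,\quad T_\Delta=\operatorname{logit}R_\Delta-\ell_\Delta .$$

Then $L_\Delta=e^{T_\Delta}$ is the likelihood ratio of cases to controls. The symbols $\mathbb E_1$ and $\mathbb E_0$ denote expectation among cases and controls at the baseline in question. A tilde denotes an independent copy.

### 3.1 ROC Curves of Likelihood Rules

Let $\mathrm{ROC}_\Delta(\alpha)$ be the largest true positive rate of a randomized rule with false positive rate at most $\alpha$. Let $\mathrm{AUC}_\Delta$ be its integral, and put $G_\Delta=2\,\mathrm{AUC}_\Delta-1$. The following facts are standard.

**Lemma 3.1.** *Two baselines have the same ROC curve if and only if $T_\Delta$ has the same law among controls at both. Moreover,*

$$1-\mathrm{AUC}_\Delta=\tfrac12\mathbb E_0\min(L_\Delta,\tilde L_\Delta)=\tfrac12\mathbb E_1\min(L_\Delta^{-1},\tilde L_\Delta^{-1}), \tag{3.1}$$

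$$G_\Delta=\frac{\mathbb E|R_\Delta-\tilde R_\Delta|}{2p_\Delta(1-p_\Delta)}\in(0,1). \tag{3.2}$$

*Proof.* Let $L^*_\Delta$ be the nonincreasing rearrangement of $L_\Delta$ under the control law. The Neyman–Pearson lemma gives $\mathrm{ROC}_\Delta(\alpha)=\int_0^\alpha L^*_\Delta$, which proves the first claim. Also $1-\mathrm{AUC}_\Delta=\int_0^1wL^*_\Delta(w)\,dw$, which is the middle term of (3.1). Both expectations in (3.1) equal

$$\mathbb E\min\{R(1-\tilde R),\tilde R(1-R)\}\big/\{p(1-p)\}.$$

The two arguments of this minimum differ by $R-\tilde R$, and each has mean $p(1-p)$. This gives (3.2). □

*Reflection* replaces $(V,Y,\Delta,\varphi)$ by $(-V,\,1-Y,\,-\Delta,\,1-\varphi(-\,\cdot))$. It preserves model (1.1) and the AUC, and it maps the ROC point $(\alpha,\beta)$ to $(1-\beta,1-\alpha)$.

### 3.2 Identities for the Logistic Link

Write $\sigma(v)=1/(1+e^{-v})$. The numbers $\sigma(v)(1-\sigma(u))$ and $\sigma(u)(1-\sigma(v))$ have ratio $e^{v-u}$ and difference $\sigma(v)-\sigma(u)$. Hence, for $u<v$,

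$$\sigma(v)(1-\sigma(u))+\sigma(u)(1-\sigma(v))=\{\sigma(v)-\sigma(u)\}\coth\frac{v-u}2 . \tag{3.3}$$

When $\varphi=\sigma$, set $a_\Delta=\Delta-(\ell_\Delta-\ell_0)$. This is the conditional minus the marginal log odds ratio. Since $dp_\Delta/d\Delta=\mathbb ER_\Delta(1-R_\Delta)$,

$$\frac{da_\Delta}{d\Delta}=\nu_\Delta:=\frac{\operatorname{var}R_\Delta}{p_\Delta(1-p_\Delta)}=\mathbb E_1R_\Delta-\mathbb E_0R_\Delta,\qquad 0<\nu_\Delta\le G_\Delta<1. \tag{3.4}$$

The inequality $\nu_\Delta\le G_\Delta$ follows from $(R-\tilde R)^2\le|R-\tilde R|$.

## 4 List of Assumptions

(A1) $\varphi:\mathbb R\to(0,1)$ is continuous and strictly increasing.

(A2) $F$ is not a point mass and does not depend on $\Delta$.

(L1) $\varphi=\sigma$.

(L2) $\varphi$ and $1-\varphi$ are log-concave.

Conditions (A1) and (A2) are always in force. They allow $F$ to be discrete, singular or heavy-tailed. The other two are invoked where needed. Condition (L2) covers the logistic, probit and complementary log-log links.

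## 5 Invariance of the ROC Curve

### 5.1 Unspecified Link

For $\kappa>1$, define an increasing bijection of $\mathbb R$ and a link by

$$g_\kappa(s)=\frac{s-\log\kappa}{\kappa-1}+\log\Big(1+\frac{e^s}{\kappa}\Big),\qquad \varphi_\kappa=\sigma\circ g_\kappa^{-1}.$$

The link in Example 1.2 is $\varphi_2$.

**Theorem 5.1.** *Let $D$ be a nonempty open interval. The curve $\mathrm{ROC}_\Delta$ is the same for all $\Delta\in D$ if and only if, possibly after reflection, there are $\kappa>1$, $b>0$ and $v_0,c\in\mathbb R$ such that*

- *$(v_0-V)/b$ is standard exponential, and*
- *$\varphi(v)=\varphi_\kappa((v-c)/b)$ for all $v<v_0+\sup D$.*

*The common curve is $1-(1-\alpha)^\kappa$, or $\alpha^{1/\kappa}$ in the reflected case.*

*Proof.* For sufficiency, take $b=1$ and $v_0=c=0$ without loss of generality. Given $\Delta$, let $\ell$ solve $\Delta=\ell/(\kappa-1)+\log(1+e^\ell)$, and put $p=\sigma(\ell)$. Draw $Y\sim\mathrm{Bernoulli}(p)$. Draw $Z\in(0,1)$ with distribution function $z$ if $Y=0$ and $z^\kappa$ if $Y=1$. Then $U=(1-p)Z+pZ^\kappa$ is uniform, and

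$$S:=\operatorname{logit}\mathbb P(Y=1\mid Z)=\ell+\log\kappa+(\kappa-1)\log Z$$

satisfies $g_\kappa(S)=\log U+\Delta$. Thus $(\log U,Y)$ follows the stated model at baseline $\Delta$. Thresholding $Z$ gives the curve $1-(1-\alpha)^\kappa$.

For necessity, Lemma 3.1 shows that the distribution functions $x(t)$ and $y(t)$ of $T_\Delta$ among controls and cases do not depend on $\Delta\in D$. They satisfy $dy=e^t\,dx$. Hence $y(t)<x(t)$ whenever $0<x(t)<1$, and likewise for left limits.

The map $\Delta\mapsto\ell_\Delta$ is a homeomorphism of $D$ onto an open interval $\Lambda$. Denote its inverse by $\Delta(\ell)$, and put $p=\sigma(\ell)$ and $g=(\operatorname{logit}\varphi)^{-1}$. Then $V=g(T_\Delta+\ell)-\Delta(\ell)$, and $T_\Delta$ has marginal distribution function

$$u(t,\ell)=(1-p)x(t)+p\,y(t).$$

*Step 1: there are no atoms or gaps.* Call $w\in(0,1)$ exceptional if $Q$ jumps at $w$, or if $w$ is an endpoint of a maximal nondegenerate interval on which $Q$ is constant. There are only countably many such levels. The quantile function of each $T_\Delta$ has the same exceptional levels.

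An atom of $x$, or a gap in its support, gives fixed numbers $0<y_*<x_*<1$ such that $(1-p)x_*+py_*$ is exceptional for every $\ell\in\Lambda$. For an atom at $t$, use the values at $t$ or at $t-$; one of these pairs qualifies by (A2). This would produce uncountably many exceptional levels.

Therefore $x$ is continuous, and it is strictly increasing on the open interval $J=\{0<x<1\}$. It follows that $Q$ is continuous and strictly increasing, and

$$Q(u(t,\ell))=g(t+\ell)-\Delta(\ell),\qquad t\in J,\ \ell\in\Lambda. \tag{5.1}$$

*Step 2: differentiability.* Fix $\ell_1<\ell_2$ in $\Lambda$ and put $p_i=\sigma(\ell_i)$. Integrating (5.1) over $p\in[p_1,p_2]$ gives $\Psi(x(t),y(t))=\Gamma(t)$, where, with $u_i=(1-p_i)x+p_iy$,

$$\Psi(x,y)=\frac1{x-y}\int_{u_2}^{u_1}Q,\qquad \Gamma(t)=\int_{t+\ell_1}^{t+\ell_2}g(s)\,\sigma'(s-t)\,ds-\text{const}.$$

The function $\Psi$ is $C^1$ on $0<y<x<1$. It is nondecreasing in each argument, and $\Psi_x+\Psi_y=\{Q(u_1)-Q(u_2)\}/(x-y)>0$. The function $\Gamma$ is $C^1$, with $\Gamma'(t)=\int_{t+\ell_1}^{t+\ell_2}\sigma'(s-t)\,dg(s)>0$. The chain rule for continuous functions of bounded variation gives $(\Psi_x+e^t\Psi_y)\,dx=\Gamma'\,dt$. Hence $x$ is $C^1$ on $J$, with $x'>0$.

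Put $k=(x-y)/x'>0$ and $s=t+\ell$. We have

$$\partial_tu=(1-p)(1+e^s)x',\qquad \partial_\ell u=-p(1-p)(x-y).$$

So $s$ is a $C^1$ function of $(u,\ell)\in(0,1)\times\Lambda$, with $\partial_\ell s=1+pk(t)/(1+e^s)>0$. Equation (5.1) reads $g(s(u,\ell))=Q(u)+\Delta(\ell)$.

For each $\ell$, Lebesgue's theorem provides a $u$ such that $g$ is differentiable at $s(u,\ell)$. Thus $\Delta(\cdot)$ is differentiable everywhere. The same equation then shows that $g$ is differentiable on $J+\Lambda$, and

$$g'(t+\ell)\Big\{1+\frac{p\,k(t)}{1+e^{t+\ell}}\Big\}=\Delta'(\ell). \tag{5.2}$$

Both derivatives are positive, since otherwise $g'$ would vanish on an interval $J+\ell$.

*Step 3: solving for $k$.* Put $K(t)=k(t)+1+e^t$. Then (5.2) becomes

$$N(t,\ell):=K(t)+e^{t+\ell}+e^{-\ell}=\frac{1+e^{t+\ell}}{g'(t+\ell)}\cdot(1+e^{-\ell})\Delta'(\ell). \tag{5.3}$$

Thus $\log N=A(t+\ell)+B(\ell)$, where $A$ is continuous because $K$ is. Averaging in $t$ against a smooth bump shows that $B$ is $C^\infty$. Fixing $t$ shows that $A$ is $C^\infty$, and hence so is $K$.

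With $z=e^{-\ell}$, the quantity $(\partial_t-\partial_\ell)\log N=(K'+z)/N$ equals $-B'(\ell)$. Differentiating it in $t$ gives

$$K''\,(K+z+e^t/z)=(K'+z)(K'+e^t/z).$$

Comparing powers of $z$ yields $K''=K'$ and $KK''=(K')^2+e^t$. Therefore $K=\kappa+e^t/\kappa$ for some $\kappa\ne0$, that is,

$$k(t)=(\kappa-1)(1-e^t/\kappa).$$

Positivity of $k$ excludes $\kappa<0$ and $\kappa=1$. Reflection replaces $k(t)$ by $e^tk(-t)$, and hence $\kappa$ by $1/\kappa$. We may therefore assume $\kappa>1$.

*Step 4: recovering the model.* The difference $m=x-y$ satisfies $m'=(1-e^t)m/k$, so

$$m=Ce^{t/(\kappa-1)}(1-e^t/\kappa).$$

It tends to zero at both ends of $J$, which forces $J=(-\infty,\log\kappa)$. From $x'=m/k$ we obtain $x=(e^t/\kappa)^{1/(\kappa-1)}$ and $y=x^\kappa$.

Now $N=(\kappa+e^s)(1+e^{-\ell}/\kappa)$. By (5.3), $g'(s)$ is proportional to $(1+e^s)/(\kappa+e^s)$ on the interval $J+\Lambda$. So is $g_\kappa'(s)$, and thus $g=bg_\kappa+c$ there. Finally, $\log u(t,\ell)-g_\kappa(t+\ell)$ depends only on $\ell$. Hence (5.1) gives $Q(u)=v_0+b\log u$ and $g(J+\Lambda)=(-\infty,v_0+\sup D)$. □

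**Remark** (Bounded indices). The invariant curves are the Lehmann curves (see e.g., Gönen and Heller, 2010). They require an unbounded index. Under the compact-support assumption of Qiu et al., no link preserves the ROC curve over an interval of baselines.

### 5.2 Logistic Link

Write $F(a+dv)$ for the measure $B\mapsto F(B+a)$.

**Theorem 5.2.** *Assume (L1).*

*(i) For $\Delta>0$, $\mathrm{ROC}_\Delta=\mathrm{ROC}_0$ if and only if*

$$F(dv)\propto e^{\beta_1v}\prod_{j=0}^\infty\frac{1+e^{v-ja}}{1+e^{v+(\beta_1+\beta_2-j)a}}\ \omega(dv),\qquad a=\frac{\Delta}{1+\beta_1+\beta_2}, \tag{5.4}$$

*for some $\beta_1,\beta_2>0$ and some nonzero, locally finite, $a$-periodic measure $\omega$. Every such choice has finite mass.*

*(ii) Whatever $F$ is, no three distinct baselines have the same ROC curve.*

*Proof.* Among controls, $V$ has law proportional to $F(dv)/(1+e^{v+\Delta})$, and $T_\Delta=V+\Delta-\ell_\Delta$. By Lemma 3.1, equality of the two curves implies

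$$F(a+dv)=C\,\frac{1+e^{v+a}}{1+e^{v+\Delta}}\,F(dv) \tag{5.5}$$

with $a=a_\Delta\in(0,\Delta)$ and $C>0$. Conversely, suppose (5.5) holds for some $a$ and $C$. Then the control laws of $T_0$ and $T_\Delta$ are translates of each other. They coincide because $\mathbb E_0e^{T}=1$ for both.

Given $a\in(0,\Delta)$ and $C>0$, define real $\beta_1,\beta_2$ by $C=e^{\beta_1a}$ and $\Delta=(1+\beta_1+\beta_2)a$. Let $h$ be the positive continuous function multiplying $\omega$ in (5.4). By telescoping, $h(v+a)/h(v)$ is the factor in (5.5). Hence (5.5) says exactly that $F/h$ is $a$-periodic.

That factor decreases strictly from $e^{\beta_1a}$ to $e^{-\beta_2a}$. The $h\omega$-masses of the cells $[ja,(j+1)a)$, $j\in\mathbb Z$, are therefore summable if and only if $\beta_1,\beta_2>0$. This proves (i).

For (ii), translate $V$ so that the baselines are $0<\Delta_1<\Delta_2$. Put $a_i=a_{\Delta_i}$. By (3.4), $0<a_1<a_2$ and $a_1<\Delta_1$. Compute $F(a_1+a_2+dv)$ by applying the two instances of (5.5) in either order. After cancellation,

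$$(1+e^{v+a_1})(1+e^{v+a_2+\Delta_1})(1+e^{v+\Delta_2})=(1+e^{v+a_2})(1+e^{v+a_1+\Delta_2})(1+e^{v+\Delta_1})$$

on the support of $F$. The support is $a_1$-periodic, hence infinite, so these cubics in $e^v$ have the same roots. Then $a_1\in\{a_2,\ a_1+\Delta_2,\ \Delta_1\}$, but all three numbers exceed $a_1$. □

With $\omega$ equal to Lebesgue measure, (5.4) is the weight in Ramanujan's $q$-analogue of the beta integral (Askey, 1980), with $q=e^{-a}$. For instance, $\beta_1=\beta_2=1/2$ gives a density proportional to $\operatorname{sech}(v/2+\Delta/4)$.

**Corollary 5.1.** *Under (L1), if $V$ is normal, or is bounded above or below, then distinct baselines have distinct ROC curves.*

*Proof.* Equation (5.5) requires a periodic support and a bounded ratio $F(a+dv)/F(dv)$. For a normal law the ratio is unbounded. □

The ordinary beta distribution answers the first-order question. The ROC curve is determined by its support function $M_\Delta(\lambda)=\max_\alpha\{\mathrm{ROC}_\Delta(\alpha)-\lambda\alpha\}$.

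**Proposition 5.1.** *Under (L1), $\partial_\Delta M_\Delta(\lambda)|_{\Delta=0}=0$ for all $\lambda>0$ if and only if $R_0$ has a beta distribution.*

*Proof.* We have

$$M_\Delta(\lambda)=\mathbb E\Big(\frac{R_\Delta}{p_\Delta}-\lambda\frac{1-R_\Delta}{1-p_\Delta}\Big)_+ .$$

Drop the subscript 0, let $\rho$ be the law of $R$, and write $\lambda=r(1-p)/\{(1-r)p\}$ with $r\in(0,1)$. If $r$ is not an atom of $\rho$, dominated convergence and (3.4) show that the derivative is $H(r)/\{p(1-r)\}$, where

$$H(r)=\mathbb E\big[\mathbb 1_{\{R>r\}}\{R(p+\nu(1-p)-R)+r(1-\nu)(R-p)\}\big].$$

Since $H(1-)=0$, $H$ vanishes almost everywhere if and only if its distributional derivative vanishes. That condition is

$$\nu\,r(1-r)\,\rho(dr)=(1-\nu)\,\mathbb E[(R-p)\mathbb 1_{\{R>r\}}]\,dr .$$

It forces $\rho$ to have a density satisfying $\{r(1-r)\rho\}'=-c(r-p)\rho$, with $c=1/\nu-1$. Thus $\rho$ is $\mathrm{Beta}(cp,c(1-p))$. Conversely, every beta law satisfies the condition. □

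## 6 Invariance of the AUC

Assume (L1) throughout this section, and fix $\gamma\in(0,1)$. Define

$$W(x)=(1-\gamma)|x|-2\gamma\log(1-e^{-|x|}),\qquad \mathcal E(F)=\iint W(v-u)\,dF(u)\,dF(v),$$

with $W(0)=\infty$. For $x>0$, the derivative $W'(x)=1-\gamma\coth(x/2)$ is strictly increasing. By (3.2) and (3.3), the equality $G_\Delta=\gamma$ is equivalent to

$$\iint_{u<v}\{\sigma(v+\Delta)-\sigma(u+\Delta)\}\,W'(v-u)\,dF(u)\,dF(v)=\gamma\sum_vF(\{v\})^2\,\sigma'(v+\Delta). \tag{6.1}$$

The left side is half the first variation of $\mathcal E$ when each point $v$ moves with velocity $\sigma(v+\Delta)$. We first show that these velocities detect every departure from equilibrium.

### 6.1 Uniqueness

For $c\in\mathbb R$, put

$$A(c)=\iint_{u<c<v}dF(u)\,dF(v),\qquad B(c)=\iint_{u<c<v}\coth\frac{v-u}2\,dF(u)\,dF(v).$$

**Lemma 6.1.** *Suppose $G_\Delta=\gamma$ on a set with a finite accumulation point. Then $F$ has no atoms and has a finite first moment. Moreover, $A=\gamma B$ almost everywhere, and $A\ge\gamma B$ everywhere.*

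*Proof.* On the strip $|\operatorname{Im}\Delta|<\pi/2$, the function $\sigma(v+\Delta)$ is holomorphic and bounded by 1, uniformly in $v$. Hence

$$(G_\Delta-\gamma)p_\Delta(1-p_\Delta)=\iint_{u<v}\{\sigma(v+\Delta)-\sigma(u+\Delta)\}\,dF\,dF-\gamma p_\Delta(1-p_\Delta)$$

extends holomorphically to the strip, and so vanishes for all real $\Delta$.

Define the measure $\mu(dc)=(B-A)(c)\,dc+\sum_vF(\{v\})^2\delta_v(dc)$. It is finite, because $x\{\coth(x/2)-1\}\le2$ for $x>0$. Writing differences of $\sigma$ as integrals of $\sigma'$ turns (6.1) into

$$(1-\gamma)\int\sigma'(c+\Delta)A(c)\,dc=\gamma\int\sigma'(c+\Delta)\,\mu(dc).$$

Integrating over $\Delta$ shows that $\mathbb E|V-\tilde V|=2\int A<\infty$.

The Fourier transform of $\sigma'$ is $\pi\xi/\sinh(\pi\xi)$, which has no real zero. The finite measures $(1-\gamma)A(c)\,dc$ and $\gamma\mu$ are therefore equal. So $F$ has no atoms, and $A=\gamma B$ almost everywhere. Now $A$ is continuous, and $B$ is lower semicontinuous by Fatou's lemma. Hence $\gamma B\le A$ everywhere. □

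**Proposition 6.1.** *Any two distributions satisfying the hypothesis of Lemma 6.1 with the same $\gamma$ are translates of each other.*

*Proof.* Let $Q_1,Q_2$ be their quantile functions, which are strictly increasing. For $0<s<t<1$, put $d_i=Q_i(t)-Q_i(s)>0$. The inequality of Lemma 6.1 at $c=Q_i(w)$ says

$$\gamma\iint_{s<w<t}\coth(d_i/2)\,ds\,dt\le w(1-w),\qquad 0<w<1 .$$

Integrate this against the Stieltjes measure $dQ_j(w)$. The right side becomes $\iint_{s<t}d_j<\infty$. Thus $d_jW'(d_i)$ is integrable, and

$$\iint_{s<t}d_j\,W'(d_i)\,ds\,dt\ge0,\qquad i,j\in\{1,2\}.$$

For $i=j$, this integral equals $\int(A-\gamma B)\,dc=0$. Consequently

$$\iint_{s<t}(d_1-d_2)\{W'(d_1)-W'(d_2)\}\,ds\,dt\le0 .$$

Since $W'$ is strictly increasing, $d_1=d_2$ almost everywhere. So $Q_1-Q_2$ is constant. □

### 6.2 Existence and Shape

**Proposition 6.2.** *The energy $\mathcal E$ has a minimizer among probability measures. Any minimizer satisfies $G_\Delta=\gamma$ for all $\Delta$. Its support is a compact interval, and it has a density $f$ that is $C^\infty$ in the interior of that interval. There,*

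$$2F(v)-1=\gamma\ \mathrm{p.v.}\!\int\coth\frac{v-u}2\,f(u)\,du. \tag{6.2}$$

*Proof.* The energy is translation invariant, and it is finite for a uniform law. If $F$ has median zero, then $\mathbb E|V|\le\mathbb E|V-\tilde V|\le\mathcal E(F)/(1-\gamma)$. A minimizing sequence with median zero is therefore tight. As $W$ is nonnegative and lower semicontinuous, any weak limit point $F$ is a minimizer. It has no atoms, since $W(0)=\infty$.

Move each point $v$ to $v+\varepsilon\psi(v)$, where $\psi=\sigma(\cdot+\Delta)$ and $|\varepsilon|\le1$. A spacing $x>0$ remains in $[3x/4,5x/4]$. The $\varepsilon$-derivative of its energy is bounded in absolute value by $\{1+\coth(3x/8)\}\min(1,x/4)$, which is bounded in $x$. We may thus differentiate under the integral. Minimality at $\varepsilon=0$ gives (6.1), so $G_\Delta=\gamma$.

Let $U=W*F$ and $e_*=\mathcal E(F)$. Minimality along $(1-\varepsilon)F+\varepsilon F_1$ gives $\int U\,dF_1\ge e_*$ for every probability measure $F_1$ of finite energy.

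- Taking $F_1$ uniform on bounded sets of positive measure shows that $U\ge e_*$ Lebesgue-almost everywhere.
- Taking $F_1$ to be $F$ conditioned on a set shows that $U\ge e_*$ $F$-almost everywhere. Since $\int U\,dF=e_*$, equality holds $F$-almost everywhere. Lower semicontinuity then gives $U\le e_*$ on the support.

Since $U(v)\ge(1-\gamma)|v-\mathbb EV|$, the support is bounded. On a gap in the support, $U$ would be strictly convex and at most $e_*$ at both ends. It would then be below $e_*$ inside the gap, which is impossible. So the support is an interval, and $U=e_*$ almost everywhere on its interior $I$.

We have $-\log(1-e^{-|x|})=\sum_{j\ge1}e^{-j|x|}/j$, whose Fourier transform is

$$\sum_{j\ge1}\frac2{j^2+\xi^2}=\frac{\pi\xi\coth(\pi\xi)-1}{\xi^2}.$$

Hence $U''=PF$ as distributions, where $P$ is the Fourier multiplier with symbol $2-2\gamma\pi\xi\coth(\pi\xi)$. This is a smooth elliptic symbol of order one. For such an operator, a compactly supported distribution $F$ is $C^\infty$ on every open set where $PF$ is (Hörmander, 1985, Section 18.1).

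As $PF=0$ on $I$ and the endpoints carry no mass, $F$ has a density that is smooth on $I$. Equation (6.2) is the identity $U'=0$. □

**Theorem 6.1.** *Under (L1), for each $\gamma\in(0,1)$ there is a symmetric distribution $F_\gamma$ such that the following are equivalent:*

*(a) $\mathrm{AUC}_\Delta=(1+\gamma)/2$ on a set of baselines with a finite accumulation point;*

*(b) $\mathrm{AUC}_\Delta=(1+\gamma)/2$ for every $\Delta\in\mathbb R$;*

*(c) $F$ is a translate of $F_\gamma$.*

*The distribution $F_\gamma$ minimizes $\mathcal E$ and has the properties in Proposition 6.2.*

*Proof.* Let $F_\gamma$ be a minimizer with mean zero. Proposition 6.2 gives (c) ⇒ (b), and (b) ⇒ (a) is immediate. Proposition 6.1 gives (a) ⇒ (c). The mirror image of $F_\gamma$ also satisfies (b) and has mean zero, so it equals $F_\gamma$. □

**Remark** (Consequence for NP classifiers). Under $F_\gamma$, the ROC curves at different baselines are pairwise distinct by Corollary 5.1, yet they have equal areas. Every nonzero shift therefore raises the optimal true positive rate at some levels $\alpha$ and lowers it at others.

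### 6.3 Fixed Designs

Let $v_1\le\dots\le v_n$ be fixed, with $n\ge2$, and let $Y_i\sim\mathrm{Bernoulli}(\sigma(v_i+\Delta))$ independently. Write $N_1=\sum_iY_i$. When $0<N_1<n$, let $\widehat{\mathrm{AUC}}$ be the empirical AUC, with ties counted as one half.

**Proposition 6.3.** *Up to translation, exactly one design satisfies*

$$\mathbb E[\widehat{\mathrm{AUC}}\mid N_1=m]=\frac{1+\gamma}2,\qquad m=1,\dots,n-1. \tag{6.3}$$

*It minimizes $\mathcal E_n=\sum_{i<j}W(v_j-v_i)$. When centered at a median, its empirical distribution converges weakly to $F_\gamma$ as $n\to\infty$.*

*Proof.* Let $S=\sum_{v_i<v_j}(Y_j-Y_i)$. Then $S=N_1(n-N_1)(2\widehat{\mathrm{AUC}}-1)$, and $S=0$ when $N_1\in\{0,n\}$. The statistic $N_1$ is complete and sufficient for $\Delta$. So (6.3) is equivalent to

$$\mathbb ES=\gamma\,\mathbb E[N_1(n-N_1)]\quad\text{for all }\Delta. \tag{6.4}$$

By (3.3), this reads

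$$\sum_{v_i<v_j}\{\sigma(v_j+\Delta)-\sigma(v_i+\Delta)\}W'(v_j-v_i)=2\gamma\sum_{i<j,\ v_i=v_j}\sigma'(v_i+\Delta).$$

Both sides are rational functions of $e^\Delta$. The left has only simple poles, while a tie creates a double pole on the right. Hence there are no ties.

The equation is then $\sum_j\sigma(v_j+\Delta)\,\partial_j\mathcal E_n=0$. The poles are distinct, so it is equivalent to $\nabla\mathcal E_n=0$. As a function of the $n-1$ consecutive spacings, $\mathcal E_n$ is strictly convex and diverges when a spacing tends to $0$ or $\infty$. It therefore has exactly one critical point, its minimizer.

At that point $\sum_{i<j}(v_j-v_i)W'(v_j-v_i)=0$. Since $x\coth(x/2)\le x+2$, the average pairwise distance is at most $2\gamma/(1-\gamma)$. The centered empirical distributions are thus tight. Divide (6.4) by $n^2$ and pass to a weak limit point to obtain

$$\tfrac12\mathbb E|R_\Delta-\tilde R_\Delta|=\gamma p_\Delta(1-p_\Delta)\quad\text{for all }\Delta .$$

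The limit is therefore nondegenerate, and it has median zero. By Theorem 6.1 it is $F_\gamma$. □

**Remark** (Other links). Section 6 depends on identity (3.3). We do not classify AUC invariance for other links.

## 7 Size of the Change without Invariance

For a general link and $\Delta>0$, define

$$a=\operatorname{ess\,sup}\{\operatorname{logit}R_\Delta-\operatorname{logit}R_0\}-(\ell_\Delta-\ell_0).$$

Under (L1), this is $a_\Delta$, which depends only on $\Delta$ and the two prevalences. It measures the non-collapsibility of the odds ratio.

**Theorem 7.1.** *Assume (L2), $\Delta>0$ and $a<\infty$. Then*

$$\sup_\alpha|\mathrm{ROC}_\Delta(\alpha)-\mathrm{ROC}_0(\alpha)|\le1-e^{-a},\qquad e^{-a}\le\frac{1-\mathrm{AUC}_\Delta}{1-\mathrm{AUC}_0}\le e^{a}. \tag{7.1}$$

*Under (L1), also*

$$|\operatorname{logit}G_\Delta-\operatorname{logit}G_0|\le\Delta,\qquad|\mathrm{AUC}_\Delta-\mathrm{AUC}_0|\le\tfrac12\tanh(\Delta/4). \tag{7.2}$$

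*Each bound is approached by two-point distributions under (L1).*

*Proof.* By (L2), both $\varphi(v+\Delta)/\varphi(v)$ and $\{1-\varphi(v+\Delta)\}/\{1-\varphi(v)\}$ are nonincreasing in $v$. So the shift makes $V$ stochastically smaller within each class. Also $L_\Delta\le e^aL_0$ almost surely, and $L_0$ is increasing in $V$. Within each class, the law of $L_\Delta$ at baseline $\Delta$ is therefore stochastically below that of $e^aL_0$ at baseline 0. The two expressions in (3.1) now give the two AUC bounds in (7.1).

Among controls, the ordering says $L^*_\Delta\le e^aL^*_0$. Thus $H=\mathrm{ROC}_0-e^{-a}\mathrm{ROC}_\Delta$ is nondecreasing from $0$ to $1-e^{-a}$. It follows that

$$\mathrm{ROC}_0-\mathrm{ROC}_\Delta=H-(1-e^{-a})\mathrm{ROC}_\Delta$$

is a difference of two numbers in $[0,1-e^{-a}]$. This proves (7.1).

Under (L1), apply (7.1) to two nearby baselines and use (3.4):

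$$\Big|\frac{d}{d\Delta}\log(1-G_\Delta)\Big|\le\nu_\Delta\le G_\Delta .$$

Hence $|d\operatorname{logit}G_\Delta/d\Delta|\le1$. This gives (7.2), since $\max_z\{\sigma(z+\Delta)-\sigma(z)\}=\tanh(\Delta/4)$.

For sharpness, fix $\tau>0$. Put masses $1-q$ and $q$ at $v_-<v_+$, with $q/(1-q)=\tau e^{v_-}$. Let $v_+\to\infty$ and then $v_-\to-\infty$. For every real $\Delta$, the single vertex of the ROC curve tends to $(0,\tau/(\tau+e^\Delta))$. In the limit,

$$\operatorname{logit}G_\Delta=\log\tau-\Delta,\qquad e^{a_\Delta}=\frac{e^\Delta(\tau+1)}{\tau+e^\Delta}=\frac{1-G_\Delta}{1-G_0}.$$

This attains one side of each AUC bound, with $\tau=e^{\Delta/2}$ for the last bound in (7.2). Reflection attains the other side.

For the ROC bound, the distance between the limiting curves as $\alpha\downarrow0$ is $G_0-G_\Delta=(1-G_\Delta)(1-e^{-a_\Delta})$. Given $a>0$ and $\Delta>a$, choose $\tau$ so that $a_\Delta=a$. As $\Delta\to\infty$, we have $\tau\to e^a-1$ and $G_\Delta\to0$. The distance therefore tends to $1-e^{-a}$. □

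For example, suppose a logistic model has AUC $0.8$ and its baseline odds are doubled. By (7.2), the new AUC lies in $[5/7,\,7/8]$. Neither endpoint can be improved without further information on $F$.

## References

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. New York: Academic Press.

Askey, R. (1980). Ramanujan's extensions of the gamma and beta functions. *American Mathematical Monthly 87*, 346–359.

Carrillo, J. A., L. C. F. Ferreira, and J. C. Precioso (2012). A mass-transportation approach to a one dimensional fluid mechanics model with nonlocal velocity. *Advances in Mathematics 231*, 306–327.

Gönen, M. and G. Heller (2010). Lehmann family of ROC curves. *Medical Decision Making 30*, 509–517.

Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III*. Berlin: Springer.

Kimura, M. and P. van Meurs (2020). Regularity of the minimiser of one-dimensional interaction energies. *ESAIM: Control, Optimisation and Calculus of Variations 26*. arXiv:1710.00282.

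McCann, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics 128*, 153–179.

Qiu, J., Y.-Q. Zhao, and Y. Zheng. Supplementary materials for "Shift-adjusted Neyman–Pearson classifiers via single index modeling (SACSIM)".

Sadatsafavi, M., P. Saha-Chaudhuri, and J. Petkau (2022). Model-based ROC curve: examining the effect of case mix and model calibration on the ROC plot. *Medical Decision Making 42*. arXiv:2003.00316.

Tasche, D. (2025). Recalibrating binary probabilistic classifiers. arXiv:2505.19068.

van Amsterdam, W. A. C. (2024). A causal viewpoint on prediction model performance under changes in case-mix. arXiv:2409.01444.

Wang, Z. and T. A. Louis (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika 90*, 765–775.

Wray, N. R., J. Yang, M. E. Goddard, and P. M. Visscher (2010). The genetic interpretation of area under the ROC curve in genomic profiling. *PLoS Genetics 6*, e1000864.
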